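# How Many Low Frequency Modes Does Entropic Optimal Transport Need? A Weyl Law over All Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn algorithm can be accelerated by Newton steps along $\ell$ low frequency modes of the Hessian. We ask how large $\ell$ must be to guarantee a prescribed local rate $q$ for every pair of marginals on given domains $\mathcal X,\mathcal Y\subset\mathbb R^d$, with quadratic cost. The answer is a Weyl law, $\ell\sim W_d(q)\sqrt{|\mathcal X||\mathcal Y|}\,\varepsilon^{-d/2}$, valid for all but countably many $q$, whose constant is not the classical one. On the line it is given by elliptic integrals, and we determine the optimal $\ell$ to within one mode for every $\varepsilon>0$ and $q\ge1/300$. In every dimension, its behavior as $q\to1$ is given by the optimal sphere packing density.

## 1. Introduction

Entropic optimal transport (EOT) is usually computed with the Sinkhorn–Knopp (SK) iteration. Near the solution, the speed of SK is governed by the singular values $1=\rho_0>\rho_1\ge\cdots$ of the optimal coupling, which may approach $1$ as the regularization $\varepsilon$ decreases.

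Chhaibi, Gratton and Vaiter [CGV] proposed to treat the first $\ell$ modes by a Newton–Raphson step. With exact modes, their algorithm SK–NR($\ell$) has local rate $\rho_{\ell+1}^2$ in place of $\rho_1^2$. The method rests on the premise that few modes are slow, and $\ell$ is left as a hyperparameter. We quantify that premise through

$$N_\varepsilon(q):=\max_{\alpha\in\mathcal M_1(\mathcal X),\ \beta\in\mathcal M_1(\mathcal Y)}\#\{k\ge1:\rho_k^2\ge q\},\qquad 0<q<1. \tag{1.1}$$

This is the least $\ell$ for which the rate is below $q$ whatever the data.

**Related work.** The Birkhoff–Hopf theorem controls $\rho_1$ uniformly in the marginals [FL, EN]. Much better bounds hold under structural assumptions on a marginal [CDV], and He [He] recently bounded the whole SK trajectory in terms of the gap $1-\rho_1^2$. These results concern the first mode. For Lipschitz costs, Stromme [St] bounds $\sum_k\rho_k^2$ by a covering number at scale $\varepsilon$, which gives $N_\varepsilon(q)=O(\varepsilon^{-d})$. Higher-order Cheeger inequalities [LOT, Li] relate slow modes to sparse cuts. Estimates that lose a constant factor in the spectral gaps cannot identify the leading term of (1.1), and we know of no earlier result that does.

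We borrow several ideas.

- Minty's coordinates yield the exponent $d/2$ for the entropic cost in [CPT].
- Step 2 of Appendix A.4 uses the spreading property of spectral embeddings from [LOT].
- Obtaining alternation from the Borsuk–Ulam theorem is customary in the theory of widths [Pi].
- Our count of real zeros is in the spirit of Schur and Erdős–Turán.
- Condenser moduli bound the singular values of matrices with displacement structure [BT].
- The theta function estimate for Gaussian Toeplitz matrices is classical [Ba].

**Contributions.**

1. **A Weyl law without assumptions on the marginals.** We prove that $\varepsilon^{d/2}N_\varepsilon(q)$ converges, and that the limit depends on the domains only through $\sqrt{|\mathcal X||\mathcal Y|}$ (Theorem 3.1).
2. **The solution on the line.** For every $k$ and $\varepsilon$, we enclose the worst $\rho_k$ between two values of a quotient of theta functions. Equally spaced atoms are extremal up to one mode (Theorem 3.2).
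3. **Sphere packing.** We find the exact asymptotics of $W_d(q)$ as $q\to1$ in every dimension (Theorem 3.3).

**Notations.** We write $\mathcal M_1(E)$ for the probability measures on $E$, and $|E|$ for its Lebesgue measure. For a compact operator $T$, $n(T,\theta)$ is the number of singular values that are at least $\theta$. A *domain* is a compact subset of $\mathbb R^d$ of positive measure whose boundary is negligible.

## 2. Preliminaries on Entropic Optimal Transport

**The coupling and its spectrum.** The cost is $\mathcal C(x,y)=|x-y|^2$. For compactly supported $\alpha,\beta$, the optimal coupling is the unique coupling of the form $e^{(f\oplus g-\mathcal C)/\varepsilon}\alpha\otimes\beta$. Its conditional laws form an exponential family, defined for every $x\in\mathbb R^d$:

$$P_x(dy)\propto e^{2\langle x,y\rangle/\varepsilon}\,b_0(dy),\qquad b_0=e^{(g(y)-|y|^2)/\varepsilon}\beta. \tag{2.1}$$

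Let $R:L^2(\beta)\to L^2(\alpha)$ be given by $Rv(x)=\int v\,dP_x$. The $\rho_k$ are its singular values. The semi-dual Hessian at the optimum is $-\varepsilon^{-1}(\mathrm{Id}-RR^*)$, and the linearization of SK is $RR^*$ [CGV].

**Marginals as scalings.** For finite positive measures $a,b$, let $K_\varepsilon[a,b]:L^2(b)\to L^2(a)$ have kernel $k(x,y)=e^{-|x-y|^2/\varepsilon}$. Multiplying the kernel by a positive function $s(x)t(y)$ is unitarily equivalent to replacing $(a,b)$ by $(s^2a,t^2b)$. We call this a *rescaling*.

**Lemma 2.1.** *The sequences $(\rho_k)$ arising from marginals on $\mathcal X,\mathcal Y$ are exactly the singular value sequences of the operators $K_\varepsilon[a,b]$ of norm one, with $a$ on $\mathcal X$ and $b$ on $\mathcal Y$. In particular,*
$$N_\varepsilon(\theta^2)+1=\max\{n(K_\varepsilon[a,b],\theta):\|K_\varepsilon[a,b]\|\le1\}.$$

*Proof.* The operator $R$ is such an operator after rescaling. Conversely, let $u,v$ be the normalized top singular functions of an operator $K_\varepsilon[a,b]$ of norm one. They can be taken positive and continuous. The measure $u(x)k(x,y)v(y)\,a\otimes b$ has marginals $u^2a$ and $v^2b$, and it is their optimal coupling. Its operator $R$ is a rescaling of $K_\varepsilon[a,b]$. ∎

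Moving $a,b$ to a fine grid changes the singular values arbitrarily little. Thus the worst case is approached by finite point clouds, which is the setting of [CGV].

## 3. Spectral insight into the worst marginals

**The Weyl law.** The maximizers in (1.1) depend on $\varepsilon$ and may be singular at every scale. Their number of slow modes nevertheless has a limit.

**Theorem 3.1 (Weyl law over all marginals).** *There is a nonincreasing function $W_d:(0,1)\to(0,\infty)$, depending only on $d$, such that for all domains $\mathcal X,\mathcal Y\subset\mathbb R^d$ and every continuity point $q$ of $W_d$,*
$$\lim_{\varepsilon\to0}\varepsilon^{d/2}N_\varepsilon(q)=W_d(q)\sqrt{|\mathcal X|\,|\mathcal Y|}.$$

The proof is in Appendix A.2. It follows the Hilbert–Schmidt mass of $R$ rather than the transported mass. Suitably normalized, this mass always has limits with absolutely continuous marginals, carried by the gradient of a convex function. Alexandrov's theorem then cuts $R$ into blocks of a universal form.

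**The line.** Define

$$\Theta(s)=\frac{\sum_{j\in\mathbb Z}(-1)^je^{-sj^2}}{\sum_{j\in\mathbb Z}e^{-sj^2}},\qquad \mu(r)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-r^2})}{\mathsf K(r)},$$

where $\mathsf K(r)$ is the complete elliptic integral of the first kind with modulus $r$. The function $\mu$ is Grötzsch's modulus of the unit disc slit along $[0,r]$.

**Theorem 3.2.** *Let $\mathcal X,\mathcal Y\subset\mathbb R$ be compact intervals of positive length, let $\varepsilon>0$, and put $\Lambda=|\mathcal X||\mathcal Y|/\varepsilon$. For every $k\ge1$,*

$$\Theta\Big(\frac{\Lambda}{k^2}\Big)\ \le\ \sup_{\alpha,\beta}\rho_k\ \le\ \Theta\Big(\frac{\Lambda}{k^2}+\frac{\log4}{k}\Big). \tag{3.1}$$

*For every $q\in(0,1)$, with $n_*=\frac1\pi\sqrt{2\Lambda\mu(q)}$,*

$$\lfloor n_*\rfloor\ \le\ N_\varepsilon(q)\ \le\ n_*+\frac{\log 4}{\pi^2}\,\mu(q). \tag{3.2}$$

*Hence $W_1(q)=\frac1\pi\sqrt{2\mu(q)}$. If $q\ge1/300$, then $N_\varepsilon(q)$ equals $\lfloor n_*\rfloor$ or $\lfloor n_*\rfloor+1$. Both lower bounds are realized by marginals on equally spaced points.*

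The proof is in Appendix A.3. Having $k$ slow modes forces a quotient of two Laplace transforms to oscillate $k$ times, and potential theory in a strip limits such oscillations.

For comparison, convolution with the normalized Gaussian kernel on a circle of length $L$ has squared eigenvalues $e^{-\varepsilon\xi^2/2}$, $\xi\in\frac{2\pi}L\mathbb Z$. The classical Weyl constant is therefore $\frac1\pi\sqrt{2\log(1/q)}$. Passing to the worst marginals replaces $\log(1/q)$ by $\mu(q)$. As $q\to1$, the former vanishes linearly and the latter only like $1/\log\frac1{1-q}$.

**The slowest modes.** Let $\Delta_d$ be the optimal density of sphere packings in $\mathbb R^d$, and put $p_d=\Delta_d/|B(0,\frac12)|$.

**Theorem 3.3.** *In every dimension,*
$$\lim_{q\to1}\Big(\log\frac1{1-q}\Big)^{d/2}W_d(q)=p_d.$$

The proof is in Appendix A.4. The solved cases of the packing problem give $p_d=1,\ 2/\sqrt3,\ \sqrt2,\ 16,\ 2^{24}$ for $d=1,2,3,8,24$.

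## 4. Consequences for the algorithm

**Choice of directions.** With an arbitrary $\ell$-dimensional space $V$ of Newton directions, the linearized SK–NR iteration is $\Pi RR^*$ [CGV, Appendix A]. Here $\Pi$ is the projection onto $V^\perp$ for the scalar product $\langle\cdot,(\mathrm{Id}-RR^*)\cdot\rangle$ on functions modulo constants. Since $RR^*$ is self-adjoint for this product, the min–max principle bounds the spectral radius below by $\rho_{\ell+1}^2$. So $N_\varepsilon(q)$ directions are necessary however they are chosen, and they suffice when they are the exact modes.

**A fixed number of modes.** We have $1-\Theta(s)^2\sim8e^{-s}$ as $s\to\infty$. By (3.1), on the line, for fixed $\ell$ and $\varepsilon\to0$,

$$8\cdot4^{-1/(\ell+1)}-o(1)\ \le\ e^{\Lambda/(\ell+1)^2}\inf_{\alpha,\beta}\,(1-\rho_{\ell+1}^2)\ \le\ 8+o(1).$$

The exponential gain predicted heuristically in [CGV] thus holds for the worst-case rate: $\ell$ modes divide the exponent by exactly $(\ell+1)^2$. The two prefactors agree as $\ell$ grows.

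**Numerical values.** Take $\mathcal X=\mathcal Y=[0,1]$ and $q=1/2$, so that $\mu(q)=2.00945\ldots$ Evaluating (3.2) gives the following counts.

| $\varepsilon$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| $N_\varepsilon(1/2)$ | 6 | 20 | 63 or 64 | 638 |
| Classical Weyl term | 3.7 | 11.9 | 37.5 | 374.8 |

## 5. Conclusion

The number of Newton directions needed for a prescribed rate obeys a Weyl law, even when nothing is assumed about the marginals. Our guarantees concern local rates with exact modes, and do not cover the error made by computing the modes at another temperature. For $d\ge2$, we have neither a closed form for $W_d$ nor a proof that it is continuous. By Theorem 3.3, a closed form would determine the sphere packing density in dimension $d$.

## References

- [Ba] B. J. C. Baxter. Norm estimates for inverses of Toeplitz distance matrices. *J. Approx. Theory*, 1994.
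- [BT] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- [CDV] L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. Preprint, 2024.
- [CGV] R. Chhaibi, S. Gratton, S. Vaiter. Faster computation of entropic optimal transport via stable low frequency modes. arXiv:2506.14780.
- [CPT] G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 2023.
- [EN] S. Eveson, R. Nussbaum. Applications of the Birkhoff–Hopf theorem to the spectral theory of positive linear operators. *Math. Proc. Camb. Phil. Soc.*, 1995.
- [FL] J. Franklin, J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra Appl.*, 1989.
- [He] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.
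- [Li] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369.
- [LOT] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. arXiv:1111.1055.
- [LV] O. Lehto, K. I. Virtanen. *Quasiconformal Mappings in the Plane*. Springer, 1973.
- [Mc] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- [Pi] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
- [St] A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.

## Appendix A. Supplementary Material

### A.1. Preliminary formulas

**Counting singular values.** Ky Fan's inequality gives, for $0<\theta'<\theta$,

$$n(T+T',\theta)\le n(T,\theta')+\frac{\|T'\|_{\rm HS}^2}{(\theta-\theta')^2}. \tag{A.1}$$

Suppose next that $T=\bigoplus_iT_i+T'$, with $\|T_i\|\le1$ and $\|T'\|\le\kappa$. Then $T/(1+\kappa)$ has norm at most one, and

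$$n\Big(\frac T{1+\kappa},\theta\Big)\ge\sum_in(T_i,\theta')\qquad\text{whenever }\ \frac{\theta'-\kappa}{1+\kappa}\ge\theta. \tag{A.2}$$

**A local Hilbert–Schmidt bound.** For a symmetric positive definite matrix $L$, put $m_L(x,y)=\frac12(Lx+L^{-1}y)$.

**Lemma A.1.** *Let $K:L^2(b)\to L^2(a)$ have norm at most one, and let its kernel $k$ be a rescaling of $e^{-|x-y|^2/\varepsilon}$, with $a,b$ compactly supported. If $Z\subset\mathbb R^d$ is a Borel set of diameter at most $\sqrt\varepsilon$, then*
$$\int_{m_L^{-1}(Z)}k^2\,d(a\otimes b)\le e^2.$$

*Proof.* For two points of $m_L^{-1}(Z)$, the inequality $\langle u,v\rangle\le|\frac{u+v}2|^2$ gives
$$\langle x-x',y-y'\rangle\le|m_L(x,y)-m_L(x',y')|^2\le\varepsilon.$$
Hence $k(x,y)k(x',y')\le e^2k(x,y')k(x',y)$. Multiply by $k(x,y)k(x',y')$ and integrate over both points. If $K_Z$ has kernel $k\mathbf 1_{m_L^{-1}(Z)}$, the result is
$$\|K_Z\|_{\rm HS}^4\le e^2\operatorname{tr}\big((K_ZK^*)^2\big)\le e^2\|K_ZK^*\|_{\rm HS}^2\le e^2\|K_Z\|_{\rm HS}^2.\qquad∎$$

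**Convex functions.** For convex $\varphi:\mathbb R^d\to\mathbb R$, put
$$D(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0.$$
Call $x$ *regular* if $\varphi$ has a second order Taylor expansion at $x$ with positive definite Hessian. We use two known facts.

- (Minty, Moreau.) The set $\{D=0\}$ is parametrized by $z\mapsto(J(z),z-J(z))$, $z\in\mathbb R^d$. The map $J$ is Lipschitz, and almost everywhere $\nabla J$ is symmetric with eigenvalues in $[0,1]$.
- ([Mc, Section 4].) Suppose $\nabla\varphi$ pushes a density $\nu$ to a density $\nu'$. Then $\nu$-almost every $x$ is regular and satisfies $\nu(x)=\nu'(\nabla\varphi(x))\det\nabla^2\varphi(x)$.

**Grötzsch's modulus.** The function $\mu$ is continuous and decreasing. With $r'=\sqrt{1-r^2}$, it satisfies [LV, Chapter II, §2]

$$\mu(r)\mu(r')=\frac{\pi^2}4,\qquad \mu\Big(\frac{2r}{1+r^2}\Big)=\frac{\mu(r^2)}2,\qquad \mu(r)<\log\frac{2(1+r')}r<\log\frac4r. \tag{A.3}$$

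By Jacobi's formulas, $\Theta(s)^2$ is the complementary modulus associated with the nome $e^{-s}$. Equivalently,

$$\mu(\Theta(s)^2)=\frac{\pi^2}{2s}. \tag{A.4}$$

Let $G_{\mathbb D}(z,t)=\log\big|\frac{1-tz}{z-t}\big|$ be the Green function of the disc with real pole $t$. The segment $[-r,r]$ carries an equilibrium probability measure. Its Green potential is continuous, is bounded by the modulus $\mu\big(\frac{2r}{1+r^2}\big)$ of the ring $\mathbb D\setminus[-r,r]$, and equals this modulus on the segment.

### A.2. Proof of Theorem 3.1

An *$\eta$-block of side $S$* is a pair of measures $a,b$ on $[-S/2,S/2]^d$, each of mass at most $e^{\eta S^2}$, with $\|K_1[a,b]\|\le1$. Let $M(\theta,\eta,S)$ be the maximum of $n(K_1[a,b],\theta)$ over such blocks. Lemma A.1 gives $M\le e^2\lceil\sqrt d\,S\rceil^d/\theta^2$. Therefore

$$w^+(\theta)=\inf_{\eta>0}\limsup_{S\to\infty}\frac{M(\theta,\eta,S)}{S^d},\qquad w^-(\theta)=\inf_{\eta>0}\liminf_{S\to\infty}\frac{M(\theta,\eta,S)}{S^d}$$

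are finite and nonincreasing. We set $W_d(q)=w^+(\sqrt q)$. Throughout the proof, $0<\delta<1/10$ and $\eta=\delta^2/10$.

**Step 1: Periodization.** We show that $w^-(\theta)\ge w^+(\theta')$ for $\theta<\theta'$.

For arbitrarily large $S$, some $\eta$-block has at least $(w^+(\theta')-\delta)S^d$ singular values $\ge\theta'$. Fill a much larger cube of side $S'$ with its translates along the lattice $(1+\delta)S\mathbb Z^d$. Two copies whose indices differ by $j\ne0$ are at distance at least $\delta S|j|_\infty$. The off-diagonal part of the resulting operator thus has norm at most
$$\kappa=\sum_{j\ne0}e^{\eta S^2-\delta^2S^2|j|_\infty^2}.$$

Fix $S$ so large that (A.2) applies. The total masses grow polynomially in $S'$. After division by $1+\kappa$, we therefore have an $\eta'$-block for any given $\eta'>0$ and all large $S'$. Hence $w^-(\theta)\ge(w^+(\theta')-\delta)(1+\delta)^{-d}$. Let $\delta\to0$.

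**Step 2: Charts.** Let $\varphi:\mathbb R^d\to\mathbb R$ be convex. Let $E$ be a measurable set of regular points $x\in\operatorname{int}\mathcal X$ with $\nabla\varphi(x)\in\operatorname{int}\mathcal Y$. At $x_0\in E$, with Hessian $H$, the *chart of size $r$* is given by
$$x=x_0+rH^{-1/2}\xi,\qquad y=\nabla\varphi(x_0)+rH^{1/2}\zeta.$$
Put $A(t)=\{x:|\xi|_\infty\le\frac12+t\}$ and $B(t)=\{y:|\zeta|_\infty\le\frac12+t\}$. Write $A=A(0)$ and $B=B(0)$, so that $|A||B|=r^{2d}$.

Subtract from $\varphi$ its tangent at $x_0$ and divide by $r^2$. The resulting convex functions of $\xi$ converge locally uniformly to $|\xi|^2/2$ as $r\to0$, and hence so do their conjugates. For small $r$, this gives

$$2D(x,y)=r^2\big(|\xi-\zeta|^2+\chi(\xi)+\chi^*(\zeta)\big),\qquad|\chi|,|\chi^*|\le\eta\ \text{ on }[-1,1]^d. \tag{A.5}$$

Fix one of $\xi,\zeta$ with sup norm at most $\frac12+\delta$. As a function of the other variable, $2D$ is convex. It is at most $\frac15\delta^2r^2$ when $\xi=\zeta$, and at least $\frac45\delta^2r^2$ on the sphere $|\xi-\zeta|=\delta$. By convexity,

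$$2D(x,y)\ge\tfrac45\delta^2r^2\quad\text{if }|\xi-\zeta|\ge\delta\ \text{ and }\ \min(|\xi|_\infty,|\zeta|_\infty)\le\tfrac12+\delta. \tag{A.6}$$

After discarding a subset of $E$ of measure at most $\delta/2$, the matrices $H$ and $H^{-1}$ are bounded. Vitali's covering theorem then gives finitely many charts satisfying (A.5), with $A_i(2\delta)\subset\mathcal X$ and $B_i\subset\mathcal Y$, such that the sets $A_i(2\delta)$ are disjoint and cover $E$ up to measure $\delta$.

If $y\in B_i(\delta)$, then (A.6) shows that $D(\cdot,y)$ attains its infimum $0$, and does so only in $A_i(2\delta)$. Hence the sets $B_i(\delta)$ are also disjoint. We obtain three properties.

- **(C1)** The $A_i$ are disjoint, the $B_i$ are disjoint, and $\sum_ir_i^d\le\sqrt{|\mathcal X||\mathcal Y|}$ by Cauchy–Schwarz.
- **(C2)** For $i\ne j$, we have $2D\ge\frac45\delta^2\max(r_i,r_j)^2$ on $A_i\times B_j$. This is (A.6) in both charts.
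- **(C3)** The set $E\setminus\bigcup_iA_i(-\delta)$ has measure $O(\delta)$. If $x\in A_i(-\delta)$ and $D(x,y)=0$, then $(x,y)$ is interior to $A_i\times B_i$.

**Step 3: Lower bound.** Let $\theta<\theta'$. Take for $\varphi$ a Brenier potential, finite on $\mathbb R^d$, between the uniform laws on $\mathcal X$ and $\mathcal Y$. By [Mc], we may take $E$ of full measure in $\mathcal X$, with $\det H=|\mathcal Y|/|\mathcal X|$ on $E$. Then (C3) gives
$$\sum_ir_i^d=\sqrt{|\mathcal Y|/|\mathcal X|}\,\sum_i|A_i|\ge\sqrt{|\mathcal X||\mathcal Y|}-O(\delta).$$

Put $S_i=r_i/\sqrt\varepsilon$. Using the coordinates $(S_i\xi,S_i\zeta)$, place on $A_i\times B_i$ a block attaining $M(\theta',\eta,S_i)$. On $A_i\times B_j$, use the kernel
$$\exp\big(-2D(x,y)/\varepsilon+S_i^2\chi_i(\xi)+S_j^2\chi_j^*(\zeta)\big),$$
where $\xi$ is read in chart $i$ and $\zeta$ in chart $j$. This is a rescaling of the Gaussian kernel. By (A.5), its diagonal blocks are the chosen ones.

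By (C2) and the mass bounds, the block $(i,j)$ with $i\ne j$ has norm at most
$$\exp\Big(\frac{\frac32\eta(r_i^2+r_j^2)-\frac45\delta^2\max(r_i,r_j)^2}\varepsilon\Big),$$
which tends to $0$ with $\varepsilon$. Apply (A.2) and Lemma 2.1, and then let $\delta\to0$. We obtain

$$\liminf_{\varepsilon\to0}\varepsilon^{d/2}N_\varepsilon(\theta^2)\ge w^-(\theta')\sqrt{|\mathcal X||\mathcal Y|}. \tag{A.7}$$

**Step 4: Limit of the Hilbert–Schmidt mass.** Take a sequence $\varepsilon\to0$ realizing $\limsup\varepsilon^{d/2}N_\varepsilon(\theta^2)$, and maximizing operators $T_\varepsilon$ of norm one. After rescaling, $T_\varepsilon:L^2(b_\varepsilon)\to L^2(a_\varepsilon)$ has kernel $e^{2\langle x,y\rangle/\varepsilon}$, and $b_\varepsilon$ is a probability measure. Put
$$\sigma_\varepsilon=\varepsilon^{d/2}e^{4\langle x,y\rangle/\varepsilon}\,a_\varepsilon\otimes b_\varepsilon,\qquad\varphi_\varepsilon(x)=\frac\varepsilon4\log\int e^{4\langle x,y\rangle/\varepsilon}\,b_\varepsilon(dy).$$

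By Lemma A.1, the measures $\sigma_\varepsilon$ have bounded mass. The functions $\varphi_\varepsilon$ are convex, uniformly Lipschitz, and vanish at $0$. Along a subsequence, $\sigma_\varepsilon\to\sigma$ weakly and $\varphi_\varepsilon\to\varphi$ locally uniformly. Cover open cubes by cubes of diameter $\sqrt\varepsilon$. Lemma A.1 then shows that, for every $L$,

$$(m_L)_\#\sigma\le C_d\,\mathrm{Leb},\qquad C_d=e^2d^{d/2}. \tag{A.8}$$

*The measure $\sigma$ is carried by $\{D=0\}$.* Near a point where $D>0$, there are $x'$ and $c>0$ such that, for small $\varepsilon$,
$$\langle x,y\rangle\le\varphi_\varepsilon(x)+\langle x',y\rangle-\varphi_\varepsilon(x')-c.$$
The $\sigma_\varepsilon$-mass of this neighborhood is at most $e^{-4c/\varepsilon}$ times the total mass, and so it tends to $0$.

*Both marginals of $\sigma$ are absolutely continuous.* By (A.8), the image of $\sigma$ under $z=x+y$ has a bounded density $s$. Let $z$ be a Lebesgue point of $s$ at which $\nabla J$ exists and is symmetric, with eigenvalues $\lambda_j\in[0,1]$. Apply (A.8) to the images of small balls around $z$ under $z'\mapsto m_L(J(z'),z'-J(z'))$. This gives
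$$s(z)\le C_d\,\Big|\det\tfrac12\big(L\nabla J+L^{-1}(I-\nabla J)\big)\Big|.$$
Taking the infimum over matrices $L$ that are diagonal in an eigenbasis of $\nabla J$, we get
$$s(z)\le C_d\prod_j\sqrt{\lambda_j(1-\lambda_j)}.$$
Thus $\nabla J$ and $I-\nabla J$ are invertible $\sigma$-almost everywhere. The area formula now shows that neither marginal charges a Lebesgue null set.

It follows that $\nabla\varphi$ pushes the first marginal to the second. By [Mc], and because the boundaries are negligible, the first marginal is carried by a set $E$ as in Step 2.

**Step 5: Upper bound.** Let $\theta'<\theta$, and take the charts of Step 2 for this $\varphi$ and $E$. Write
$$T_\varepsilon=\bigoplus_iT_{\varepsilon,i}+T_\varepsilon',$$
where $T_{\varepsilon,i}$ is the compression of $T_\varepsilon$ to $A_i\times B_i$. By (C3), weak convergence, and absolute continuity of the first marginal,
$$\limsup_{\varepsilon\to0}\varepsilon^{d/2}\|T'_\varepsilon\|_{\rm HS}^2\le\omega(\delta),\qquad\text{where }\omega(\delta)\to0\text{ as }\delta\to0.$$

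By (A.5), each $T_{\varepsilon,i}$ is a rescaling of a Gaussian operator of norm at most one on the cube of side $S_i=r_i/\sqrt\varepsilon$. Its two measures are the images of
$$e^{4\varphi/\varepsilon-2S_i^2\chi_i}\,a_\varepsilon|_{A_i}\qquad\text{and}\qquad e^{4\varphi^*/\varepsilon-2S_i^2\chi_i^*}\,b_\varepsilon|_{B_i}.$$

We bound their masses. First, $\int e^{4\varphi_\varepsilon/\varepsilon}da_\varepsilon=O(\varepsilon^{-d/2})$, so $\int e^{4\varphi/\varepsilon}da_\varepsilon\le e^{o(1/\varepsilon)}$.

Second, $\varphi^*$ is continuous on the compact set $B_i$. For every $c>0$, there are thus finitely many points $x_j$ with
$$\varphi^*\le c+\max_j\big(\langle x_j,\cdot\rangle-\varphi(x_j)\big)\quad\text{on }B_i.$$
Since $\varphi_\varepsilon(x_j)\to\varphi(x_j)$, we get $\int_{B_i}e^{4\varphi^*/\varepsilon}db_\varepsilon\le e^{o(1/\varepsilon)}$.

For small $\varepsilon$, each $T_{\varepsilon,i}$ is therefore a $3\eta$-block. By (A.1) and (C1),
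$$\limsup_{\varepsilon\to0}\varepsilon^{d/2}N_\varepsilon(\theta^2)\le\sqrt{|\mathcal X||\mathcal Y|}\,\limsup_{S\to\infty}\frac{M(\theta',3\eta,S)}{S^d}+\frac{\omega(\delta)}{(\theta-\theta')^2}.$$
As $\delta\to0$, the right side tends to $w^+(\theta')\sqrt{|\mathcal X||\mathcal Y|}$.

Together with (A.7) and Step 1, this proves the limit at every continuity point of $w^+$. The positivity of $W_d$ is shown in Step 1 of Appendix A.4. ∎

### A.3. Proof of Theorem 3.2

**Step 1: Lower bounds.** Take $k+1$ equally spaced points in each interval, endpoints included, and put $s=\Lambda/k^2$. On these points, the kernel is a rescaling of the Toeplitz matrix $(e^{-s(i-j)^2})_{0\le i,j\le k}$.

The eigenvalues of this matrix lie between the extreme values of the symbol $\sum_je^{-sj^2}\cos(jt)$. By Jacobi's triple product, the symbol is positive, minimal at $t=\pi$, and maximal at $t=0$. Lemma 2.1 thus gives marginals with $\rho_k\ge\Theta(s)$.

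By (A.4), $\Theta(s)^2\ge q$ if and only if $k\le n_*$. This proves both lower bounds.

**Step 2: Slow modes force oscillations.** Let $\alpha,\beta$ be arbitrary, and let $0<\theta<\rho_k$. Let $V\subset L^2(\beta)$ be spanned by the first $k+1$ right singular functions. For $v\in V$, define a continuous function on $\mathcal X$ by
$$h_v=(Rv-\theta R|v|)_+-(-Rv-\theta R|v|)_+.$$
The map $v\mapsto h_v$ is continuous and odd. If $v\neq0$, then $h_v\not\equiv0$, since otherwise $\|Rv\|\le\theta\|R|v|\|\le\theta\|v\|$.

By the Borsuk–Ulam theorem, some unit vector $v\in V$ satisfies
$$\int_{\mathcal X}h_v(x)\,x^j\,dx=0\qquad\text{for }0\le j<k.$$
Then $h_v$ takes strictly alternating signs at $k+1$ successive points. Consequently $F=Rv/R|v|$ takes each value $t\in[-\theta,\theta]$ at $k$ distinct points of $\mathcal X$.

Write $\widehat w(z)=\int e^{zy}w(dy)$ for the Laplace transform. Let $w$ be the image of the signed measure $v\,b_0$ under $y\mapsto2y/\varepsilon$. By (2.1),
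$$F=\widehat w\big/\widehat{|w|}.$$
The measure $w$ is supported in an interval of length $L'=2|\mathcal Y|/\varepsilon$. It takes both signs, so $|F|<1$. Put $L=|\mathcal X|$, so that $LL'=2\Lambda$.

**Step 3: An inequality in a strip.** Fix $h>0$, and let $G$ be the Green function of $\Sigma=\{|\operatorname{Im}z|<h\}$, normalized like $G_{\mathbb D}$.

For $t\in[-\theta,\theta]$, put $w_t=w-t|w|$. Then $|w_t|=|w|-tw$. Let $\phi=\log\widehat{|w_t|}$ on $\mathbb R$. For real $x$,

$$\phi(x)-\log|\widehat{w_t}(x)|=\log\Big|\frac{1-tF(x)}{F(x)-t}\Big|=G_{\mathbb D}(F(x),t). \tag{A.9}$$

The derivatives $\phi'$ and $\phi''$ are the mean and variance of a law on an interval of length $L'$. Hence $\phi''$ is nonnegative and bounded, and $\int_{\mathbb R}\phi''\le L'$. Define, with $dA$ the area measure,
$$U(z)=\frac1{2\pi}\int_\Sigma G(z,\zeta)\,\phi''(\operatorname{Re}\zeta)\,dA(\zeta)\ge0.$$
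Then $\phi(\operatorname{Re}z)+U(z)$ is harmonic in $\Sigma$.

By Step 2, $\widehat{w_t}$ has distinct zeros $x_1,\dots,x_k\in\mathcal X$. The function
$$\log|\widehat{w_t}(z)|+\sum_{j=1}^kG(z,x_j)-\phi(\operatorname{Re}z)-U(z)$$
therefore extends subharmonically to $\Sigma$. We have $\log|\widehat{w_t}(z)|\le\phi(\operatorname{Re}z)$. Also $G(z,x_j)\to0$ at the boundary and at infinity. By the maximum principle, the function is nonpositive. In view of (A.9),

$$G_{\mathbb D}(F(x),t)\ge\sum_{j=1}^kG(x,x_j)-U(x),\qquad x\in\mathbb R. \tag{A.10}$$

**Step 4: Averaging against two equilibrium measures.** Let $c$ be the midpoint of $\mathcal X$. The map $z\mapsto\tanh\frac{\pi(z-c)}{4h}$ sends $\Sigma$ onto $\mathbb D$, and sends $\mathcal X$ onto $[-r,r]$ with $r=\tanh\frac{\pi L}{8h}$. There is thus a probability measure $\lambda$ on $\mathcal X$ whose potential $G\lambda$ is at most
$$m=\mu\Big(\tanh\frac{\pi L}{4h}\Big)$$
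on $\Sigma$, with equality on $\mathcal X$.

The maximum principle for bounded harmonic functions in each half strip gives $G\lambda(\zeta)\le m(1-|\operatorname{Im}\zeta|/h)$. Hence $\int U\,d\lambda\le mhL'/(2\pi)$. Integrating (A.10) against $\lambda$, we get
$$\int G_{\mathbb D}(F(x),t)\,\lambda(dx)\ge m\Big(k-\frac{hL'}{2\pi}\Big).$$

Now integrate in $t$ against the equilibrium measure of $[-\theta,\theta]$ in $\mathbb D$. By Tonelli's theorem and (A.3), the left side becomes at most $\mu(\theta^2)/2$.

With $u=\pi L/(4h)$, (A.3) also gives
$$\frac1m=\frac4{\pi^2}\,\mu\Big(\frac1{\cosh u}\Big)\le\frac4{\pi^2}(u+\log2).$$
Altogether, for every $h>0$,

$$k\le\frac{hL'}{2\pi}+\mu(\theta^2)\Big(\frac L{2\pi h}+\frac{\log4}{\pi^2}\Big). \tag{A.11}$$

**Step 5: Conclusion.** Let $\theta\uparrow\rho_k$. The choice $h=\pi k/L'$ in (A.11) gives
$$\mu(\rho_k^2)\ge\frac{\pi^2k^2}{2\Lambda+2k\log4}.$$
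By (A.4), this is the upper bound in (3.1).

Minimizing (A.11) over $h$ instead gives
$$k\le\frac1\pi\sqrt{2\Lambda\mu(\rho_k^2)}+\frac{\log4}{\pi^2}\mu(\rho_k^2).$$
Since $\mu$ is decreasing, this proves (3.2). Finally, for $q\ge1/300$, the last term of (3.2) is at most $\pi^{-2}\log4\,\log1200<1$. ∎

### A.4. Proof of Theorem 3.3

By Theorem 3.1, we may take $\mathcal X=\mathcal Y=[0,1]^d$. By monotonicity, it suffices to consider continuity points $q=1-\gamma$. The largest number of points in the cube at mutual distances at least $h$ is $(p_d+o(1))h^{-d}$ as $h\to0$.

**Step 1: From packings to modes.** Take a largest set of points at mutual distances at least $\sqrt{\varepsilon s}$, with $s\ge1$. Their Gaussian matrix has unit diagonal. Its off-diagonal row sums are at most
$$\sum_{j\ge1}(2j+3)^de^{-sj^2}\le c_de^{-s},$$
for a constant $c_d\ge1$. Choose $s=\log(4c_d/\gamma)$. All eigenvalues then lie in $[1-\gamma/4,1+\gamma/4]$, so the squared ratio of the smallest to the largest is at least $1-\gamma$. By Lemma 2.1,
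$$W_d(1-\gamma)\ge p_d\big(\log(4c_d/\gamma)\big)^{-d/2}.$$

**Step 2: From modes to nearly disjoint conditional laws.** Fix a small $\delta>0$. Take $\gamma$ so small that $\gamma+\delta<1$ and
$$\tau:=\frac\gamma{\delta\sin^2(\delta/2)}<\frac12.$$
Suppose $\rho_{k-1}^2\ge1-\gamma$. Let $\Psi=(v_0,\dots,v_{k-1})$ collect the orthonormal right singular functions. Put $\Phi=R\Psi$ and $\mathcal V(x)=\int|\Psi-\Phi(x)|^2dP_x$. Then
$$(1-\gamma)I\preceq\int\Phi\Phi^{\mathsf T}d\alpha\preceq I,\qquad\int\mathcal V\,d\alpha\le k\gamma.$$

Call $x$ *good* if $\delta\,\mathcal V(x)<\gamma|\Phi(x)|^2$. For the measure $|\Phi|^2\alpha$, the other points have mass at most $\delta k$. The good points therefore have mass at least $(1-\gamma-\delta)k$. The points where $\Phi$ is within angle $\delta$ of a fixed direction have mass at most $1/\cos^2\delta$.

Take a maximal family of good points $x_1,\dots,x_m$ whose vectors $\Phi(x_i)$ make pairwise angles at least $\delta$. The preceding bounds give
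$$m\ge(1-\gamma-\delta)\,k\cos^2\delta.$$

Let $Y_i$ be the set where $\Psi\ne0$ makes an angle less than $\delta/2$ with $\Phi(x_i)$. These sets are disjoint. Outside $Y_i$ we have $|\Psi-\Phi(x_i)|\ge|\Phi(x_i)|\sin(\delta/2)$. Chebyshev's inequality gives $P_{x_i}(Y_i)\ge1-\tau$. Hence $P_{x_j}(Y_i)\le\tau$ for $j\ne i$.

**Step 3: From conditional laws to packings.** Let $y_i$ be the mean of $P_{x_i}$, which lies in the cube. By (2.1) and the data processing inequality for the event $Y_i$, we have for $i\ne j$
$$\frac2\varepsilon\langle x_i-x_j,y_i-y_j\rangle=\mathrm{KL}(P_{x_i}\|P_{x_j})+\mathrm{KL}(P_{x_j}\|P_{x_i})\ge2(1-2\tau)\log\frac{1-\tau}\tau.$$

Since $\langle u,v\rangle\le|\frac{u+v}2|^2$, the midpoints $(x_i+y_i)/2$ have squared mutual distances at least $\varepsilon(1-2\tau)\log\frac{1-\tau}\tau$. They lie in the cube. Taking $k=N_\varepsilon(1-\gamma)+1$ and letting $\varepsilon\to0$, we obtain
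$$W_d(1-\gamma)\le\frac{p_d}{(1-\gamma-\delta)\cos^2\delta}\Big((1-2\tau)\log\frac{1-\tau}\tau\Big)^{-d/2}.$$

Multiply by $(\log\frac1\gamma)^{d/2}$, let $\gamma\to0$, and then let $\delta\to0$. The result matches the lower bound of Step 1. ∎
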